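# A limit on cooling schedules with memory for idealized simulated annealing

Claude

*Autonomous unpublished manuscript*

**Abstract** Adaptive search idealizes simulated annealing: it draws exact Boltzmann samples and changes temperature only at record values. On a smooth function with a unique, nondegenerate, interior maximum, the analytical schedule of Shen, Kiatsupaibul, Zabinsky and Smith is colder than necessary by a factor of order $\ln(1/\Delta)$, where $\Delta$ is the normalized optimality gap. We show that this factor cannot be recovered by learning from the sampled function values. Suppose a schedule based on these values reaches accuracy $\varepsilon$ on all $K$-Lipschitz functions with an expected sample count polynomial in the dimension $n$ and in $\ln(1/\varepsilon)$. Then, on each such smooth function in the class, it is almost surely at most $1+o(1)$ times as hot as the analytical schedule. We construct a schedule of linear cost that gains a factor $1+c/\ln\ln(1/\Delta)$ with high probability. If level sets have zero volume, the possible gain from memory jumps from $1+o(1)$ to a power of $1/\Delta$ as the permitted worst case cost $\varepsilon^{-\theta n}$ crosses $\theta=1/2$.

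**Keywords** Simulated annealing · Cooling schedule · Adaptive search · Lower bound

## 1 Introduction

Simulated annealing searches for a global optimum by sampling at a decreasing sequence of temperatures [7]. Its cooling schedule may be fixed in advance [3] or driven by the observed function values [1]. Romeijn and Smith [11] introduced adaptive search as a model in which the samples are exactly Boltzmann distributed. Shen, Kiatsupaibul, Zabinsky and Smith [12] asked for the highest temperatures at which this model needs only a linear in dimension number of sample points. Their analytical schedule guards, at every record, against a worst case Lipschitz function: a plateau at the record value with one narrow peak. Related finite-time analyses are reviewed in [9].

At optimality gap $\Delta$, the analytical temperature is about $\Delta/(n\ell)$, where $\ell=\ln(1/\Delta)$. A temperature of order $\Delta/n$ already suffices for linear objectives [6] and for smooth peaks. It is therefore natural to hope that a schedule could learn from its samples that it is not facing the worst case, and stay hotter without giving up its worst case guarantee.

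In this paper, we determine how much can be gained in this way on functions that fall off like $\|x-x^*\|^p$ from their maximizer, with $p>1$. The schedule may use all past function values, may be randomized, and may be designed for the very function on which it is run. The following statements hold with high probability for small $\Delta$.

- If its worst case cost is polynomial in $n$ and $\ln(1/\varepsilon)$, it is hotter than the analytical schedule by a factor of at most $1+C(1+n^{-1}\ln\ln\ell)/\ln\ell$ (Theorem 1).
- An explicit schedule of linear cost gains a factor $1+c/\ln\ell$ (Theorem 2). Hence the order $1/\ln\ell$ is exact whenever $n\ge\ln\ln\ell$.
- Even at worst case cost $\varepsilon^{-\theta n}$, memory gives no first order gain if $\theta<1-1/p$. If $1-1/p<\theta<1$ and level sets have zero volume, it gains a power of $1/\Delta$, and we find the best exponent (Theorems 1 and 3).

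The closest lower bounds that we know concern estimating a partition function from sampled energies [2, 8, 13]. Those of [2, 8] compare instances whose energy levels carry different weights, and we also use such a comparison. They bound the number of samples needed on a hard instance. Here we bound the temperature on every instance in a class of easy ones.

## 2 Adaptive search with memory

We consider the continuous problem

$$\textbf{(P)}\qquad \max f(x)\quad\text{s.t. } x\in S,$$

where $S\subset\Re^n$ is a convex body of diameter $\rho$, and $f$ has Lipschitz constant at most $K$ and maximum value $f^*$. As in the analysis of [12], $K$ and $f^*$ are known. We rescale so that $K=\rho=1$ and work with the *gap function* $g=f^*-f$. Let $\mathcal G$ be the class of all gap functions, i.e., the $1$-Lipschitz functions $g:S\to[0,1]$ with minimum $0$.

Let $v$ be the uniform probability measure on $S$, and let $\sigma^n$ be the volume of the unit ball divided by that of $S$. Thus $\sigma=2$ for a ball and $\sigma\le\sqrt{2\pi e}$ for a cube. For $x\in S$ and $0\le r\le1$, the ball $B(x,r)$ contains $x+r(S-x)$, so

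$$r^n\le v(B(x,r))\le(\sigma r)^n.\tag{1}$$

The upper bound holds for all $r\ge0$. Let $\mu$ be the distribution of $g$ under $v$, and put

$$F(t)=\mu[0,t],\qquad Z(\beta)=\int e^{-\beta t}\mu(\mathrm dt),\qquad \pi_\beta(\mathrm dt)=\frac{e^{-\beta t}\mu(\mathrm dt)}{Z(\beta)}.$$

By (1), $\mu[0,t)\ge t^n$ for $0<t\le1$. The gap $G$ of a Boltzmann sample point at temperature $1/\beta$ has distribution $\pi_\beta$, and we write $E_\beta$ for its expectation. Increasing $\beta$ makes $G$ stochastically smaller, also after conditioning on an interval.

### 2.1 The algorithm and its cost

**Adaptive Search (AS)** [11]

**Step 0** Draw $X_0$ uniformly from $S$ and set $k=0$.

**Step 1** Set $\Delta_k=g(X_k)$ and stop if it is zero. Otherwise choose $\beta_k=1/T_k\in[0,\infty)$.

**Step 2** Draw independent Boltzmann points at temperature $T_k$ until one has gap below $\Delta_k$. Call it $X_{k+1}$, increment $k$, and go to Step 1.

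The points $X_k$ are *records*, and the sampling between $X_k$ and $X_{k+1}$ is *iteration* $k$. We write $\ell_k=\ln(1/\Delta_k)$, $z_k=\beta_k\Delta_k$ and $\beta_{-1}=0$.

**Definition 1** A *history* consists of an independent random seed and the gaps of all sample points drawn so far, improving or not. A *schedule* is a measurable rule that chooses $\beta_k$ from the history ending at $X_k$.

**Definition 2** The *cost* $N(\varepsilon)$ of a schedule is the supremum over $\mathcal G$ of the expected number of sample points, up to and including the first with gap below $\varepsilon$. For $0\le\theta<1$ and $D>0$, the schedule is $(\theta,D)$*-bounded* if

$$N(e^{-\ell})\le e^{\theta n\ell}\,\ell^{Dn}\qquad\text{for all }\ell\ge2.$$

Any cost polynomial in $n$ and $\ln(1/\varepsilon)$ is covered by $\theta=0$, with $D$ independent of $n$. For comparison, pure random search has cost of order $\varepsilon^{-n}$ in fixed dimension.

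### 2.2 Schedules without memory

Define $I(z)=\int_0^1e^{z(1-s)}ns^{n-1}\mathrm ds$ for $z\ge0$. Then $0<(\ln I)'\le1$. Restricting the integral to $s\le\min\{1,n/z\}$ gives the lower bound in

$$e^z\,\big(e\max\{1,z/n\}\big)^{-n}\le I(z)\le e^z.\tag{2}$$

The next lemma puts known estimates from [11, 12, 14] in the form that we need.

**Lemma 1** *Let $g\in\mathcal G$.*

(a) *Given the history up to $X_k$, the expected length of iteration $k$ is*

$$1+\frac{\int_{[\Delta_k,1]}e^{-\beta_k(t-\Delta_k)}\mu(\mathrm dt)}{\int_{[0,\Delta_k)}e^{\beta_k(\Delta_k-t)}\mu(\mathrm dt)}.\tag{3}$$

*The numerator is at most $1-\Delta_k^n$, and the denominator is at least $\Delta_k^nI(z_k)$.*

(b) *For $0<\varepsilon<1$, put $V(t)=0$ if $t<\varepsilon$, and $V(t)=1+\ln(\mu[0,t)/\mu[0,\varepsilon))$ otherwise. Then $E[V(\Delta_0)]\le n\ln(1/\varepsilon)$ and*

$$E_\beta[V(G)\mid G<t]\le V(t)-1\qquad(\beta\ge0,\ t\ge\varepsilon).$$

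*Hence, under any schedule, the expected number of records with gap at least $\varepsilon$ is at most $n\ln(1/\varepsilon)$.*

*Proof* See Appendix A. □

Fix $0<\alpha<1$. In our notation, the analytical schedule [12, Theorem 3 and Sect. 3.3.1(i)] is $T^A(\Delta)=\Delta/z^A(\Delta)$, where $z^A(\Delta)$ is the least $z\ge0$ with

$$\Delta^nI(z)\ge\frac{1-\alpha}{\alpha}(1-\Delta^n).\tag{4}$$

For fixed $\beta$, the quantity $\Delta^nI(\beta\Delta)$ increases with $\Delta$, so $T^A$ is nondecreasing. By Lemma 1, each iteration has expected length at most $1/(1-\alpha)$, and

$$N(\varepsilon)\le1+\frac{n\ln(1/\varepsilon)}{1-\alpha}.\tag{5}$$

By (2), there is a constant $C_\alpha$ such that

$$|z^A(\Delta)-n\ell|\le C_\alpha\, n\ln\ell\qquad\text{for }\ell=\ln(1/\Delta)\ge2.\tag{6}$$

The worst case function of [12] settles the case of schedules without memory.

**Proposition 1** *The schedule $z_k=(1-\theta)n\ell_k$ is $(\theta,D)$-bounded for an absolute constant $D$. Conversely, if a $(\theta,D)$-bounded schedule makes $\beta_k$ a function of $\Delta_k$ alone, then*

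$$z_k\ge(1-\theta)n\ell_k-Dn\ln\ell_k-n\ln(4\sigma)$$

*whenever $\ell_k\ge\max\{2,\ln(2\sigma)\}$.*

*Proof* For the first schedule, (2) bounds (3) by $1+e^{\theta n\ell_k}(e\max\{1,\ell_k\})^n$, and Lemma 1(b) gives the claim.

For the converse, take $g(x)=\min\{\Delta,\|x-x^*\|\}$ with $x^*\in S$ and $\sigma\Delta\le1/2$. With probability at least $1/2$ we have $\Delta_0=\Delta$. Iteration $0$ then has expected length at least $\frac12e^{-z_0}(\sigma\Delta)^{-n}$. Hence $N(\Delta)\ge\frac14e^{-z_0}(\sigma\Delta)^{-n}$, and we take logarithms. □

This argument says nothing about a schedule with memory once a few records have been seen. Such a schedule can recognize that the function is not one large plateau.

### 2.3 Functions with a regular peak

**Definition 3** A function $g\in\mathcal G$ has a *peak of order* $p>1$, with constant $\kappa\ge1$, if there is $x^*\in S$ such that

$$\kappa^{-1}\|x-x^*\|^p\le g(x)\le\kappa\|x-x^*\|^p\qquad\text{for all }x\in S.$$

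If $f$ is twice continuously differentiable and has a unique maximizer, which is interior with nonsingular Hessian, then $g$ has a peak of order $2$.

We put $d=n/p$. From now on $C$, $c$ and $L_0$ denote positive constants that may change from line to line. They depend only on $p,\kappa,\sigma,\theta,D$ and $\alpha$, and **not on** $n$. The phrase "for large $L$" means $L\ge L_0$.

**Lemma 2** *If $g$ has a peak of order $p$, then for $0\le t\le1$ and $\beta\ge0$,*

$$C^{-n}t^d\le F(t)\le C^nt^d,\qquad C^{-n}\le\frac{Z(\beta)}{\min\{1,n/\beta\}^d}\le C^n,\tag{7}$$

$$E_\beta\big[e^{\beta G/2}\big]\le C^n.\tag{8}$$

*Proof* See Appendix A. □

By (8), a temperature $\Delta/(Cn)$ gives improvement probability at least $1-\alpha$ on such a function. By (6), it is hotter than $T^A(\Delta)$ by a factor of order $\ell$.

## 3 A bound on the temperature

Throughout this section, $g$ has a peak of order $p$, and a $(\theta,D)$-bounded schedule is run on $g$. The argument has two stages. First, the schedule cannot rule out a small plateau at its current record, and this forces it to be fairly cold. Second, a cold schedule makes long jumps and so sees very few function values. It then cannot rule out a much larger plateau, and this forces it to be as cold as in Proposition 1.

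### 3.1 Worst case functions for a history

We compare $g$ with functions $g_a\in\mathcal G$ that have plateaus at observed record gaps. Let $\mu_a$ and $Z_a$ denote the gap distribution and partition function of $g_a$.

Fix $m\ge1$ and $0<\varepsilon<1$. Let $A$ be a Borel set of vectors $a$ with $1\ge a_1>\dots>a_m\ge\varepsilon$. Suppose that we have, measurably in $a\in A$, a function $g_a\in\mathcal G$ and a level $u_a\ge a_1$ such that $\mu_a=\mu$ on $(u_a,1]$. Let $\mathcal H$ be a measurable set of histories with gap sequences

$$(t_1,\dots,t_i,a_1,\dots,a_m),\qquad i\ge0,\quad a\in A,\quad t_1,\dots,t_i>u_a.$$

Assume that $Z_a(b)\le Z(b)$ for each inverse temperature $b$ at which one of $t_1,\dots,t_i$ is drawn. For $h\in\mathcal H$, let $b_j$ be the inverse temperature at which $a_j$ is drawn, and let $b_{m+1}$ be the one chosen after the record $a_m$. Define

$$R(h)=\frac{Z_a(b_{m+1})}{\mu_a[0,a_m)}\ \prod_{j=1}^m\frac{\mu_a\{a_j\}}{Z_a(b_j)}\cdot\frac{Z(b_j)}{F(a_j)}.\tag{9}$$

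**Lemma 3** *Under these assumptions,*

$$E\Big[\sum_hR(h)\Big]\le N(\varepsilon)\,\frac{(n\ln(1/\varepsilon))^m}{m!},$$

*where the sum is over the initial segments of the run on $g$ that belong to $\mathcal H$.*

*Proof* Fix the seed and $i$, and let $b'_s$ be the inverse temperature used for $t_s$. Under $g$, the first $i+m$ gaps have density

$$\prod_{s=1}^i\frac{e^{-b'_st_s}}{Z(b'_s)}\prod_{j=1}^m\frac{e^{-b_ja_j}}{Z(b_j)}\tag{10}$$

with respect to $\mu^{i+m}$. Under $g_a$, consider the event that the first $i$ gaps exceed $u_a$ and the next $m$ are exactly $a_1,\dots,a_m$. On this event, the first $i$ gaps have density

$$\prod_{s=1}^i\frac{e^{-b'_st_s}}{Z_a(b'_s)}\prod_{j=1}^m\frac{e^{-b_ja_j}\mu_a\{a_j\}}{Z_a(b_j)}\tag{11}$$

with respect to $\mu^i$. The temperatures in (10) and (11) agree because the histories agree. On $\mathcal H$, the product of (10) and $R(h)\prod_jF(a_j)$ is at most the product of (11) and $Z_a(b_{m+1})/\mu_a[0,a_m)$.

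This last ratio is at most the expected length of the next iteration under $g_a$. All samples of that iteration count toward $N(\varepsilon)$, because $a_m\ge\varepsilon$. For fixed $a$, the events for different $i$ are disjoint. Hence integrating over the $t_s$ and the seed, and summing over $i$, gives at most $N(\varepsilon)$.

It remains to integrate over $a$ against $\prod_j\mu(\mathrm da_j)/F(a_j)$. The quantile transformation gives

$$\int_{[\varepsilon,1]}\frac{\mu(\mathrm dt)}{F(t)}\le\int_{\mu[0,\varepsilon)}^1\frac{\mathrm dw}{w}\le n\ln(1/\varepsilon),$$

and the ordering of the $a_j$ supplies the factor $1/m!$. □

We use two families of functions. The first grafts the worst case function of [12] onto $g$.

**Definition 4** For a number $0<a\le1$, the *plateau function* is

$$g_a(x)=\max\big\{g(x),\ \min\{a,\|x-x^*\|\}\big\}.$$

For the second family, fix a large integer $L$ and put

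$$u=e^{-L/\ln L},\qquad\Lambda=(\ln L)^2,\qquad M=\lceil2L/\ln L\rceil,\qquad w_j=2^{-j}u.\tag{12}$$

**Definition 5** Let $a=(a_1,\dots,a_m)$ be positive, with $a_1\le u$ and $a_{j+1}\le a_j/2$. Put

$$J_m=[a_m,\ a_m+2w_m],\qquad J_j=[a_j+w_j,\ a_j+2w_j]\quad(j<m).$$

Let $\phi$ be the continuous function with $\phi(0)=0$, slope $0$ on these intervals and slope $1$ elsewhere. The *staircase function* is

$$g_a(x)=\begin{cases}\phi(\|x-x^*\|),&\text{if }\|x-x^*\|\le2u,\\ \max\{g(x),u\},&\text{otherwise.}\end{cases}$$

The radius of the $j$th step is about $2^{-j}u$, however small its level $a_j$ may be. A staircase with few steps therefore ends in a plateau that is very wide compared with its peak.

**Lemma 4** *For large $L$, every staircase function belongs to $\mathcal G$ and satisfies:*

(a) *$\mu_a=\mu$ on $(u,1]$;*

(b) *$\mu_a\{a_j\}\ge(w_j/2)^n$ and $\mu_a[0,a_j)\le(3\sigma w_j)^n$ for all $j$, and $\mu_a[0,a_m)\le(\sigma a_m)^n$;*

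(c) *$Z_a(b)\le Z(b)$ whenever $0\le bu\le n\Lambda$.*

*Proof* See Appendix B. □

### 3.2 Calculation of the bound

For an integer $L$, we say that a record lies in *window* $L$ if $L-1<\ell_k\le L$.

**Lemma 5** *For large $L$, with probability at least $1-e^{-n(\ln L)^2}$, every record in window $L$ satisfies*

$$F(t)e^{-\beta_kt}\le\exp\big(-(1-\theta)nL+2n(\ln L)^2\big)\qquad\text{for all }t\in[\Delta_k,1].\tag{13}$$

*Proof* We apply Lemma 3 to the plateau functions, with $m=1$, $\varepsilon=e^{-L}$, $A=[e^{-L},e^{1-L})$ and $u_a=a$. We have $g_a\in\mathcal G$ and $g\le g_a\le\max\{g,a\}$. Hence $\mu_a=\mu$ on $(a,1]$, and

$$F(t)e^{-bt}\le Z_a(b)\le Z(b)\qquad(t\ge a,\ b\ge0).$$

We may therefore let $\mathcal H$ consist of all histories that end at a record in window $L$.

Next, $\mu_a[0,a)\le(\sigma a)^n$. By (7) and $p>1$, for large $L$ we have $\mu_a\{a\}\ge F(a)-(\sigma a)^n\ge F(a)/2$. Thus

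$$R(h)\ge\tfrac12(\sigma a)^{-n}\sup_{t\ge a}F(t)e^{-b_2t}.$$

Summing over the records in window $L$, Lemma 3 yields

$$E\Big[\sum_k\sup_{t\ge\Delta_k}F(t)e^{-\beta_kt}\Big]\le2(e\sigma)^ne^{-nL}\,nL\,N(e^{-L})\le\exp\big(-(1-\theta)nL+n(\ln L)^2\big).$$

Markov's inequality completes the proof. □

Suppose now that $\theta<1-1/p$. Taking $t=\Delta_k$ in (13) and using (7) gives, for large $L$,

$$z_k\ge(1-\theta-1/p)\,nL-3n(\ln L)^2\ge cnL.\tag{14}$$

For $p=2$ and $\theta=0$, this still allows a temperature twice the analytical one. It is enough, however, to force long jumps.

With the notation (12), let $a_1$ now be the gap of the first sample point whose gap is at most $u$. This point exists almost surely by Lemma 1. Let $a_2,a_3,\dots$ be the gaps of the sample points that follow it, and let $b_j$ be the inverse temperature at which $a_j$ is drawn.

**Lemma 6** *If $\theta<1-1/p$ and $L$ is large, then with probability at least $1-e^{-n\Lambda/3}$:*

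(a) *every sample point before $a_1$ is drawn at an inverse temperature $b\le n\Lambda/u$;*

(b) *for $1\le j\le M$, the gap $a_j$ is a record, $b_{j+1}a_j\ge n\Lambda\sqrt L$, and $a_{j+1}\le a_j/\sqrt L$;*

(c) *$\sum_{j=1}^Mb_ja_j\le CnM$.*

*On this event, every record in window $L$ is one of $a_1,\dots,a_M$.*

*Proof* Apply (14) to all windows $L'\ge L/\ln L$. The total failure probability is at most $\sum_{L'}e^{-n(\ln L')^2}\le e^{-n\Lambda/2}$. Outside this event, every record with $\Delta_k\le u$ has

$$z_k\ge cnL/\ln L\ge n\Lambda\sqrt L.\tag{15}$$

Consider the first sample point drawn with $bu>n\Lambda$, if there is one, together with the points giving $a_2,\dots,a_{M+1}$. Each of these is identified before it is drawn. By (8), each has $bG\le n\Lambda$, except with total probability at most $(M+1)C^ne^{-n\Lambda/2}$.

Exclude this event too. The first point with $bu>n\Lambda$ then has gap below $u$, so it does not precede $a_1$. This proves (a). It also shows that $b_1a_1\le n\Lambda$, whether or not $a_1$ is that point.

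The gap $a_1$ is a record. If $j\le M$ and $a_j\le u$ is a record, then (15) gives $b_{j+1}a_j\ge n\Lambda\sqrt L$, while $b_{j+1}a_{j+1}\le n\Lambda$. This proves (b) by induction.

Repeated use of (8) gives $E\exp(\frac12\sum_{j=2}^Mb_ja_j)\le C^{nM}$. Since $b_1a_1\le n\Lambda\le nM$, Markov's inequality gives (c) outside a further event of probability $e^{-nM}$. The three failure probabilities sum to at most $e^{-n\Lambda/3}$.

The last assertion holds because $e^{1-L}\le u$ and $a_{M+1}\le uL^{-M/2}<e^{-L}$. □

We can now prove the main result. Define

$$\omega_n(\ell)=\frac1{\ln\ell}\Big(1+\frac{\ln\ln\ell}{n}\Big).$$

**Theorem 1** *Let $g$ have a peak of order $p>1$, and let $0\le\theta<1-1/p$. Run AS on $g$ with any $(\theta,D)$-bounded schedule. For every integer $L\ge L_0$, with probability at least $1-L^{-n}$, all iterations with $\ell_k\ge L$ satisfy*

$$T_k\le\frac{\Delta_k}{(1-\theta)\,n\ell_k}\big(1+C\omega_n(\ell_k)\big).$$

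*In particular, if $\theta=0$, these iterations satisfy $T_k\le(1+C\omega_n(\ell_k))\,T^A(\Delta_k)$, and*

$$\limsup_{k\to\infty}\ T_k/T^A(\Delta_k)\le1\quad\text{almost surely.}$$

*Proof* Fix a large window $L$, and let $\mathcal E$ be the event in Lemma 6. For each $m\le M$, we apply Lemma 3 to the staircase functions with $a_m\in[e^{-L},e^{1-L})$, taking $\varepsilon=e^{-L}$ and $u_a=u$.

Let $\mathcal H_m$ consist of the histories $(t_1,\dots,t_i,a_1,\dots,a_m)$ with such an $a$ and all $t_s>u$ that satisfy Lemma 6(a), Lemma 6(b) for $j<m$, and $\sum_{j\le m}b_ja_j\le CnM$. Lemma 4(a) and (c) verify the assumptions of Lemma 3. On $\mathcal E$, each record in window $L$ ends a history in some $\mathcal H_m$.

We bound the factors of (9) for $h\in\mathcal H_m$. Since $Z(b)\ge F(t)e^{-bt}$,

$$\prod_j\frac{Z(b_j)}{F(a_j)}\ge\exp\Big(-\sum_jb_ja_j\Big)\ge e^{-CnM}.\tag{16}$$

For $j\le2$, we use $Z_a\le1$ to get $\mu_a\{a_j\}/Z_a(b_j)\ge(u/8)^n$. For $j\ge3$, we have

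$$b_ja_{j-2}\ge\sqrt L\,b_ja_{j-1}\ge n\Lambda L,\qquad w_j\ge a_j/2\ge e^{-L}/2.$$

Hence, by Lemma 4(b),

$$Z_a(b_j)\le\mu_a[0,a_{j-2})+e^{-b_ja_{j-2}}\le(12\sigma w_j)^n+w_j^n\le C^n\mu_a\{a_j\}.$$

Because $\ln(1/u)\le M$, it follows that

$$\prod_j\frac{\mu_a\{a_j\}}{Z_a(b_j)}\ge e^{-CnM}.\tag{17}$$

Finally,

$$\frac{Z_a(b_{m+1})}{\mu_a[0,a_m)}\ge\frac{(w_m/2)^ne^{-b_{m+1}a_m}}{(\sigma a_m)^n}\ge\exp(nL-b_{m+1}a_m-CnM).\tag{18}$$

If $h$ ends at the $k$th record, then $b_{m+1}a_m=z_k$. So (16)–(18) give $R(h)\ge\exp(nL-z_k-CnM)$. Moreover, since $M\le nL$,

$$\sum_{m\le M}\frac{(nL)^m}{m!}\le\Big(\frac{enL}{M}\Big)^M\le\exp(nM+M\ln\ln L).$$

Summing Lemma 3 over $m$ and using the bound on $N(e^{-L})$, we obtain

$$E\Big[\mathbf 1_{\mathcal E}\sum_{k:\ L-1<\ell_k\le L}e^{-z_k}\Big]\le\exp\big(-(1-\theta)nL+CnM+M\ln\ln L\big).$$

By Markov's inequality, outside an event of probability $e^{-n\Lambda/3}+e^{-nM}$, all records in window $L$ satisfy

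$$z_k\ge(1-\theta)nL-CnM-M\ln\ln L\ge n\ell_k\big(1-\theta-C\omega_n(\ell_k)\big).$$

The failure probabilities of the windows $L'\ge L$ sum to at most $L^{-n}$ for large $L$. Since $T_k=\Delta_k/z_k$ and $\omega_n(\ell)\to0$ uniformly in $n$, the first assertion follows. The others follow from (6) and from letting $L\to\infty$, since $\ell_k\to\infty$ almost surely. □

## 4 Cooling schedule strategies with memory

We next give two schedules. The first shows how close the error term in Theorem 1 is to the truth. The second shows that the threshold $1-1/p$ cannot be raised.

### 4.1 A strategy with linear cost

Past improvements are evidence that any plateau at the current record is small. The following strategy discounts the plateau volume in (4) accordingly.

**Discounted strategy**

- Set $Q_0=0$ and $Q_{k+1}=Q_k+\beta_{k-1}(\Delta_k-\Delta_{k+1})$.
- Let $\beta_k$ be the least $\beta\ge\beta_{k-1}$ such that

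$$\Delta_k^nI(\beta\Delta_k)\ge\frac{1-\alpha}{\alpha}(1-\Delta_k^n)\,e^{-Q_k}.\tag{19}$$

It needs the same problem data as the analytical schedule. The weight $W_k$ in the proof below is a sequential form of the identity behind Jarzynski's equality [5] and annealed importance sampling [10].

**Theorem 2** *The discounted strategy has the following properties.*

(a) *$T_k\ge T^A(\Delta_k)$ at every iteration.*

(b) *For every $g\in\mathcal G$, each iteration has unconditional expected length at most $1/(1-\alpha)$, and the linear bound (5) holds.*

(c) *If $g$ has a peak of order $p>1$ and $L\ge L_0$ is an integer, then with probability at least $1-L^{-n}$, all iterations with $\ell_k\ge L$ satisfy*

$$T_k\ge\Big(1+\frac{c}{\ln\ell_k}\Big)T^A(\Delta_k).$$

*Proof* Part (a) follows by induction, because $Q_k\ge0$ and $T^A$ is nondecreasing.

For (b), put $W_k=Z(\beta_{k-1})\exp(Q_k+\beta_{k-1}\Delta_k)$, with $W_k=0$ if the run stopped before record $k$. Then $W_0=1$ and

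$$\frac{W_{k+1}}{W_k}=\frac{Z(\beta_k)}{Z(\beta_{k-1})}e^{(\beta_k-\beta_{k-1})\Delta_{k+1}}=\frac{\mathrm d\pi_{\beta_{k-1}}}{\mathrm d\pi_{\beta_k}}(\Delta_{k+1}).$$

Given the history up to $X_k$, the gap $\Delta_{k+1}$ has distribution $\pi_{\beta_k}$ conditioned on $[0,\Delta_k)$. Also $\pi_{\beta_k}[0,\Delta_k)\ge\pi_{\beta_{k-1}}[0,\Delta_k)$. Hence, for $\psi\ge0$,

$$E[W_{k+1}\psi(\Delta_{k+1})\mid\text{history}]\le W_k\,E_{\beta_{k-1}}[\psi(G)\mid G<\Delta_k].$$

Taking $\psi=1$ gives $E[W_k]\le1$. Taking $\psi=V$ from Lemma 1(b) and telescoping gives

$$E\Big[\sum_kW_k\mathbf 1_{\{\Delta_k\ge\varepsilon\}}\Big]\le n\ln(1/\varepsilon).\tag{20}$$

Since $\beta_k\ge\beta_{k-1}$, the numerator in (3) is at most

$$\int_{[\Delta_k,1]}e^{-\beta_{k-1}(t-\Delta_k)}\mu(\mathrm dt)=W_ke^{-Q_k}\pi_{\beta_{k-1}}[\Delta_k,1]\le W_ke^{-Q_k}(1-\Delta_k^n).$$

By (19), the expression (3) is therefore at most $1+\frac{\alpha}{1-\alpha}W_k$. Now (b) follows from $E[W_k]\le1$, (20) and Lemma 1(b).

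Part (c) is proved in Appendix C. □

### 4.2 A strategy beyond the threshold

When $\theta>1-1/p$, a schedule can afford the plateau of Definition 4. It can then stay hot, draw many non-improving points, and use them to rule out a staircase.

**Theorem 3** *Fix $n$. Let $g$ have a peak of order $p>1$, and let $1-1/p<\theta<1$.*

(a) *Every $(\theta,D)$-bounded schedule, when run on $g$, almost surely satisfies $T_k\le\Delta_k^{\,p(1-\theta)-o(1)}$.*

(b) *Suppose also that every level set $\{g=t\}$ has zero volume. For each $\gamma\in(p(1-\theta),1)$ and $\delta>0$, there is a schedule with $N(\varepsilon)=O(\varepsilon^{-\theta n})$ that satisfies $T_k=\Delta_k^{\,\gamma+o(1)}$ on $g$ with probability at least $1-\delta$.*

*Proof* By Lemma 5 and the Borel–Cantelli lemma, (13) almost surely holds in all large windows. If $\beta_k>1/\Delta_k$, then (a) is immediate because $p(1-\theta)<1$. Otherwise take $t=\min\{1,T_k\}$ in (13). By (7), $t^{n/p}\le\exp(-(1-\theta)n\ell_k+o(\ell_k))$, which proves (a).

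The schedule for (b) is given in Appendix D. □

By Proposition 1, a schedule without memory that has the same cost is limited to $T_k=O(\Delta_k/\ell_k)$.

## 5 Summary and conclusion

The analytical cooling schedule of [12] is derived from a worst case function, yet its temperature is asymptotically the highest possible on every function with a peak of order $p>1$. This holds among all schedules for AS that learn from function values and retain a polynomial worst case guarantee. Memory does give a relative gain of order $1/\ln\ln(1/\Delta)$ under the same linear bound. A first order gain over schedules without memory requires a worst case exponent $\theta\ge1-1/p$.

Theorem 1 relies on two features of AS: the schedule does not see the locations of sample points, and it keeps its temperature until the next record. The second is essential, since otherwise one could try any temperature once and then return to $T^A$, at the price of one sample point per iteration. In fixed dimension, a factor $\ln\ln\ell$ remains between the second order terms of Theorems 1 and 2. We have not treated $p=1$, the critical value $\theta=1-1/p$, or discrete domains.

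## Appendix A

*Proof of Lemma 1* The length of iteration $k$ is geometric with mean $1/\pi_{\beta_k}[0,\Delta_k)$, which equals (3). The numerator is at most $\mu[\Delta_k,1]\le1-\Delta_k^n$. The function $e^{\beta_k(\Delta_k-t)}\mathbf 1_{\{t<\Delta_k\}}$ is nonincreasing in $t$, and $\mu$ is stochastically smaller than the law with distribution function $t^n$. This gives the bound on the denominator.

For (b), let $y_0=\mu[0,\varepsilon)\ge\varepsilon^n$ and $y=\mu[0,t)$. The quantile transformation gives

$$\int_{[0,t)}V\,\mathrm d\mu\le\int_{y_0}^y\big(1+\ln(w/y_0)\big)\,\mathrm dw=y\ln(y/y_0)=y\,(V(t)-1).$$

This is the claim for $\beta=0$, and it extends to $\beta>0$ because $V$ is nondecreasing. Taking $t>1$ gives $E[V(\Delta_0)]\le\ln(1/y_0)$. Finally, sum the inequalities $P(\Delta_k\ge\varepsilon)\le E[V(\Delta_k)]-E[V(\Delta_{k+1})]$, where $\Delta_k=0$ after the run stops. □

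*Proof of Lemma 2* Within $S$, the set $\{g\le t\}$ lies between the balls about $x^*$ of radii $(t/\kappa)^{1/p}$ and $(\kappa t)^{1/p}$. So (1) gives the bounds on $F$, and the upper one holds for all $t\ge0$.

The lower bound on $Z$ follows from $Z(\beta)\ge F(t)e^{-\beta t}$ with $t=\min\{1,n/\beta\}$. For the upper bound, $Z\le1$, and for $\beta>0$,

$$Z(\beta)=\int_0^\infty\beta e^{-\beta t}F(t)\,\mathrm dt\le C^n\Gamma(d+1)\beta^{-d}\le C^n(n/\beta)^d.$$

Then (8) follows because its left side is $Z(\beta/2)/Z(\beta)$. □

## Appendix B

*Proof of Lemma 4* Note that $a_j\le2w_j$. The intervals $J_m,\dots,J_1$ are disjoint and lie in $[0,2u]$ in this order. For $j<m$, those to the left of $J_j$ have total length $w_j$, and all of them together have length $u$. Hence $\phi=a_j$ on $J_j$ for every $j$, and $\phi(2u)=u$.

For large $L$, we have $g\le\kappa(2u)^p\le u$ on $S\cap B(x^*,2u)$. The two $1$-Lipschitz formulas for $g_a$ therefore agree on the boundary of this ball. Since $S$ is convex, $g_a$ is $1$-Lipschitz. It is nonnegative and vanishes at $x^*$, so $g_a\in\mathcal G$. Also $g_a>u$ exactly where $g>u$, and the two functions agree there. This proves (a).

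The set $S$ contains a point at distance at least $1/2$ from $x^*$. By convexity it contains a point $y$ at distance $a_j+3w_j/2$. On $S\cap B(y,w_j/2)$ we have $g_a=a_j$. Moreover,

$$\{g_a<a_j\}\subset B(x^*,3w_j),\qquad \{g_a<a_m\}\subset B(x^*,a_m).$$

Now (1) gives (b).

For (c), let $\bar Z(b)=\int e^{-b\max\{g,u\}}\mathrm dv$. The function $g_a$ differs from $\max\{g,u\}$ only in $B(x^*,2u)$, where the latter equals $u$. Hence

$$Z_a(b)-\bar Z(b)\le(2\sigma u)^n(1-e^{-bu}).$$

On the other hand, for $bu\le n\Lambda$,

$$Z(b)-\bar Z(b)\ge F(u/2)(e^{-bu/2}-e^{-bu})\ge\tfrac12F(u/2)e^{-n\Lambda/2}(1-e^{-bu}).$$

By (7),

$$\ln\frac{F(u/2)e^{-n\Lambda/2}}{2(2\sigma u)^n}\ge n\Big(\big(1-\tfrac1p\big)\frac{L}{\ln L}-\frac\Lambda2-C\Big),$$

which is positive for large $L$. □

## Appendix C

*Proof of Theorem 2(c)* By part (b), the strategy is $(0,D)$-bounded with $D$ depending only on $\alpha$. Fix a large window $L$, and use the notation and the event $\mathcal E$ of Lemma 6. On $\mathcal E$ we have $b_j\ge n$ for $2\le j\le M+1$. By (7),

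$$\pi_b[0,xn/b]\le\frac{F(xn/b)}{Z(b)}\le C^nx^d\qquad(b\ge n,\ 0<x\le1).\tag{21}$$

We first show that many records precede window $L$. By part (a) and (6), $b_1\le1/T^A(u)\le2nL/u$. Given its index and the preceding history, $a_1$ has distribution $\pi_{b_1}$ conditioned on $[0,u]$. Hence

$$P(a_1\le u^2)\le\frac{F(u^2)}{e^{-2n}F(u/L)}\le C^n(uL)^d\le L^{-3n}.$$

By (21), the probability that some $j\in\{2,\dots,M+1\}$ has $b_j\ge n$ and $b_ja_j\le nL^{-5p}$ is at most $MC^nL^{-5n}\le L^{-3n}$.

Work on $\mathcal E$ and exclude these two events. If $j\le M$ and $a_j\ge e^{-L}$, then $b_{j+1}a_j\le z^A(a_j)\le2nL$, and so $a_{j+1}\ge a_jL^{-7p}$. A record $a_m$ in window $L$ therefore satisfies $e^{1-L}>a_m\ge u^2L^{-7p(m-1)}$. For large $L$ this forces

$$m\ge2H+2,\qquad\text{where } H=\lceil L/(16p\ln L)\rceil.$$

Choose $x_0\in(0,1)$, independent of $n$, so that the right side of (21) is at most $16^{-n}$ at $x=x_0$. The probability that at least $H$ of the indices $j=2,\dots,2H+1$ have $b_j\ge n$ and $b_ja_j\le x_0n$ is at most $2^{2H}16^{-nH}\le4^{-nH}$. Exclude this event too. Then each record $\Delta_k=a_m$ in window $L$ has

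$$Q_k\ge\sum_{j=2}^{m-1}b_j(a_j-a_{j+1})\ge\tfrac12x_0nH\ge\frac{cnL}{\ln L}.$$

Since $(\ln I)'\le1$, comparison of (4) and (19) gives

$$z_k\le\max\{\beta_{k-1}\Delta_k,\ z^A(\Delta_k)-Q_k\}.$$

Here $\beta_{k-1}\Delta_k=b_ma_m\le CnM$ by Lemma 6(c). By (6), for large $L$ both entries of the maximum are at most $z^A(\Delta_k)-cnL/\ln L$. Therefore

$$T_k/T^A(\Delta_k)=z^A(\Delta_k)/z_k\ge1+c/\ln\ell_k.$$

The failure probability for window $L$ is at most $4L^{-3n}$. Summing over the windows $L'\ge L$ gives at most $L^{-n}$. □

## Appendix D

*Proof of Theorem 3(b)* Implied constants here may depend on $n$ and on all fixed parameters. Since $\gamma>p(1-\theta)$, we can choose $\eta\in(0,\gamma)$ with

$$p-\gamma+(p+1)\eta\le(1-\eta)p\theta.\tag{22}$$

Put $\hat\beta_k=e^{\gamma k/d}$. We monitor the partition function with the classical telescoping product estimator (see [13]). For $j\ge1$, let $\hat q_j$ be the average of $e^{-(\hat\beta_{j+1}-\hat\beta_j)G}$ over the first $j$ sample points of iteration $j$. If the iteration has fewer than $j$ points, let $\hat q_j=1$. Put $P_k=\prod_{j=1}^{k-1}(\hat q_j+j^{-1/4})$.

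The schedule uses $\beta_k=\hat\beta_k$ as long as

$$|d\ell_k-k|\le\eta k+B\qquad\text{and}\qquad P_k\le e^{B-(\gamma-\eta)k},\tag{23}$$

where the constant $B$ is chosen below. From the first violation on, it uses the analytical schedule.

For the analysis, generate for each $j$ an infinite sequence of independent samples from $\pi_{\hat\beta_j}$, independently over $j$. Before the switch, iteration $j$ reads from sequence $j$. Let $\bar q_j$ be the above average over the first $j$ terms of this sequence. The $\bar q_j$ are independent, $\bar q_j\le\hat q_j$, and

$$E[\bar q_j]=q_j:=Z(\hat\beta_{j+1})/Z(\hat\beta_j).$$

By Hoeffding's inequality [4] for averages of independent $[0,1]$-valued variables, each of the events $\pm(\bar q_j-q_j)>j^{-1/4}$ has probability at most $e^{-2\sqrt j}$.

*Cost.* Run the schedule on an arbitrary member of $\mathcal G$, and let $Z$ refer to that member. We have $E[q_j/(\bar q_j+j^{-1/4})]\le1+j^{1/4}e^{-2\sqrt j}$, and the product of these bounds converges. Also $Z(\hat\beta_k)\le\prod_{j=1}^{k-1}q_j$. Let $\mathcal E_k$ be the event that (23) holds at $0,\dots,k$. Then

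$$Z(\hat\beta_k)P(\mathcal E_k)\le e^{B-(\gamma-\eta)k}\,E\prod_{j=1}^{k-1}\frac{q_j}{\bar q_j+j^{-1/4}}=O(e^{-(\gamma-\eta)k}).$$

On $\mathcal E_k$, the conditional expected length of iteration $k$ is at most

$$\frac{e\,Z(\hat\beta_k)}{\min\{\Delta_k,1/\hat\beta_k\}^n}=O\big(Z(\hat\beta_k)e^{p(1+\eta)k}\big).$$

So iteration $k$ contributes $O(e^{(p-\gamma+(p+1)\eta)k})$ expected sample points before the switch. If $\mathcal E_k$ holds and $\Delta_k\ge\varepsilon$, then $k\le(d\ln(1/\varepsilon)+B)/(1-\eta)$. By (22), the sum over these $k$ is $O(\varepsilon^{-\theta n})$, uniformly over $\mathcal G$. By Lemma 1, the iterations after the switch add at most $n\ln(1/\varepsilon)/(1-\alpha)$.

*Behavior on $g$.* Consider the run on $g$ that uses $\hat\beta_k$ forever. Since $F$ is continuous, $U_k=F(\Delta_{k+1})/F(\Delta_k)$ has, given the past, a nonincreasing density on $(0,1)$ bounded by $e^{z_k}$. Applying its conditional distribution function to $U_k$ gives independent uniform variables $U'_k$ with

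$$U_k\le U'_k\le e^{z_k}U_k.$$

By the first inequality, the strong law of large numbers and (7), we have $d\ell_k\ge k-o(k)$ almost surely. Since $\gamma<1$, the numbers $z_k=e^{\gamma k/d-\ell_k}$ decay exponentially. The second inequality then gives

$$d\ell_k=k+o(k).\tag{24}$$

The improvement probability in iteration $k$ is at most $F(\Delta_k)/Z(\hat\beta_k)=O(z_k^d)$. The conditional probability that this iteration has fewer than $k$ points is thus $O(kz_k^d)$, which is almost surely summable. By the conditional Borel–Cantelli lemma, $\hat q_k=\bar q_k$ eventually. By Hoeffding's inequality and the Borel–Cantelli lemma, $\bar q_k\le q_k+k^{-1/4}$ eventually.

By (7), $Z(\hat\beta_k)$ is within constant factors of $e^{-\gamma k}$, so the $q_k$ are bounded away from zero. Hence $\ln P_k\le-\gamma k+o(k)$ almost surely.

Together with (24), this shows that almost surely some finite $B$ satisfies (23) for all $k$. Choose a deterministic $B$ for which this has probability at least $1-\delta$. On that event the schedule never switches, and (24) gives $T_k=\Delta_k^{\gamma+o(1)}$. □
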